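# Federated Edge Learning with Streaming Data: The Exact Tracking Error under Arbitrary Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning with streaming data, the optimal model drifts, the gradients are noisy, and devices are scheduled according to their resources. Hu, Chen and Larsson bounded the resulting mean-square tracking error of Federated Averaging (FedAvg) for smooth, strongly convex losses. We determine the worst-case error exactly, at every iteration and for all drift and learning-rate sequences. This gives the exact stability threshold and a closed-form error floor. We also solve the case where the scheduled devices hold a fraction $\rho$ of the data, in which the heterogeneity floor vanishes as $\rho\to1$. Finally, we show that tuned FedAvg attains the dimension-free minimax error, with constant one, among all algorithms that collect one stochastic gradient per scheduled device and iteration.

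## I. Introduction

Federated learning (FL) alternates between local training and aggregation at a server [2]. At the wireless edge, energy and latency limits decide which devices take part, so the scheduled devices need not represent the whole dataset. If data also arrive over time, the server must follow a moving optimizer using biased and noisy gradients.

Hu, Chen and Larsson [1, Theorem 1] analyzed this situation for $L$-smooth, $\mu$-strongly convex losses. They assume optimizer drift at most $m/(t+1)$ and a learning rate $\alpha<\min\{1/L,\ \mu/(4(C_1-1)L^2)\}$, where $C_1,C_2$ are noise constants. With $\Omega$ measuring heterogeneity, their bound on the mean-square error tends to
$$\frac{\Omega+\alpha\left(C_2+2(C_1-1)L^2\Omega/\mu\right)}{\mu-2(C_1-1)L^2\alpha}.\tag{1}$$

### A. Motivation and Related Work

The limit (1) is at least $\Omega/\mu$ however many devices are scheduled. It also leaves open whether the learning-rate restriction is needed, and whether momentum or server memory could do better. Table I lists the closest results.

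**Table I. Related guarantees.**

| Reference | Drift | Biased scheduling | Noise | Guarantee |
|---|---|---|---|---|
| [1] | ✓ | ✓ | ✓ | upper bound |
| [4] | | ✓ | ✓ | upper bound |
| [5] | ✓ | | ✓ | upper bound |
| [6], [7] | ✓ | | | bounds for deterministic methods |
| [8] | ✓ | | ✓ | minimax order, affine models |
| **This work** | ✓ | ✓ | ✓ | exact minimax value |

Cho, Wang and Joshi [4] bound the bias of skewed selection on static data, using the heterogeneity measure of [3]. Indistinguishability arguments show, up to constants, that some floor is unavoidable under arbitrary participation [9] or corrupted devices [10]. Sharp analyses of stochastic gradient descent are given in [11], [12], for a fixed objective and unbiased gradients. To our knowledge, no earlier work gives the exact error for a drifting objective with heterogeneous, arbitrarily scheduled devices.

### B. Novelty and Contributions

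Theorem 1 replaces the bound of [1] by one that is attained, under weaker assumptions. It also accounts exactly for the fraction of data that is scheduled. Theorem 2 shows that no other algorithm improves on tuned FedAvg. Corollary 1 gives the first two terms of the minimax error for the drift $m/(t+1)$.

The main new tool is Lemma 2: above the error floor, the worst heterogeneous loss is a two-dimensional quadratic. Its proof combines interpolation inequalities in the manner of performance estimation [13]. Our lower bound spends fresh orthogonal directions in each iteration. This device is classical, and [14] uses it to prove exact optimality of gradient descent on another function class.

### C. Paper Organization

Section II describes the model. Section III treats FedAvg, Section IV treats general algorithms, and Section V concludes. All proofs are in the Appendix.

## II. System Model

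At iteration $t$, device $k$ has a loss $F_k^t$ on $\mathbb R^d$ and holds a share $p_k(t)$ of the data. The global loss $F^t=\sum_kp_k(t)F_k^t$ has minimizer $\theta^{t,*}$. Starting from $\theta(1)=0$, FedAvg repeats three steps.

1. The server sends $\theta(t)$ to a set $\Pi(t)$ of $\zeta$ devices.
2. Each $k\in\Pi(t)$ returns a stochastic gradient $\hat g_k(t)$ of $F_k^t$ at $\theta(t)$.
3. With weights $w_k(t)\ge0$ summing to one over $\Pi(t)$, the server sets
$$\theta(t+1)=\theta(t)-\alpha_t\hat g(t),\qquad \hat g(t)=\sum_{k\in\Pi(t)}w_k(t)\hat g_k(t).$$

The rates $\alpha_t\ge0$ are deterministic. The tracking error is $\mathcal E(t)=\mathbb E\|\theta(t+1)-\theta^{t,*}\|^2$.

An *instance* is a possibly randomized rule that generates the losses, shares, schedules, weights and stochastic gradients. It may react to the models broadcast so far, which covers loss-based scheduling [4] and model-dependent drift [5]. The $\sigma$-field $\mathcal F_t$ contains everything generated before the stochastic gradients of iteration $t$.

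## III. Convergence Analysis

**Definition 1** (*Local gap*). $\Delta_k^t=F_k^t(\theta^{t,*})-\min F_k^t$.

**Assumption 1** (*Curvature*). Each $F_k^t$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

**Assumption 2** (*Moments*). For some $C_1\ge1$ and $C_2\ge0$,
$$\mathbb E[\hat g_k(t)|\mathcal F_t]=\nabla F_k^t(\theta(t)),\qquad \mathbb E[\|\hat g_k(t)\|^2|\mathcal F_t]\le C_1\|\nabla F_k^t(\theta(t))\|^2+C_2 .$$

**Assumption 3** (*Drift*). $\mathbb E\|\theta^{0,*}\|^2\le u_0$ and $\mathbb E\|\theta^{t,*}-\theta^{t-1,*}\|^2\le M(t)^2$, for a sequence $M(t)\ge0$.

**Assumption 4** (*Heterogeneity*). One of the following holds for all $t$.

- **(a) Arbitrary weights.** $\mathbb E\sum_{k\in\Pi(t)}w_k(t)\Delta_k^t\le\Delta$ for some $\Delta>0$. We then set $\omega=0$.
- **(b) Data coverage $\rho\in(0,1)$.** We have $\sum_{k\in\Pi(t)}p_k(t)\ge\rho$, weights $w_k(t)\propto p_k(t)$, and $\mathbb E\sum_kp_k(t)\Delta_k^t\le\Gamma$ for some $\Gamma>0$. In addition, $\hat g(t)$ satisfies Assumption 2 for the loss $\sum_kw_k(t)F_k^t$, which is automatic if $C_1=1$ or $\zeta=1$. We then set $\Delta=\Gamma/\rho$ and $\omega=\rho/(1-\rho)$.

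**Remark 1.** The assumptions of [1] imply case (a) with $\Delta=\Omega/2$, because $\sum_kw_k\Delta_k^t=\Gamma_1^t-\Gamma_2^t$ in the notation of that paper. We do not need its bound on the local optimizers. In case (b), $\Gamma$ is the heterogeneity measure of [3].

### A. The Worst-Case Iteration

For $\lambda\in\{\mu,L\}$, let
$$c_\lambda=\frac1\lambda+\frac\omega L,\qquad R^2=\frac{2\Delta}{\mu^2c_\mu}=\begin{cases}\dfrac{2\Delta}{\mu}&\text{in case (a)},\\[2mm] \dfrac{2\Gamma}{\mu}\cdot\dfrac{1-\rho}{\rho\,(1-\rho+\rho\mu/L)}&\text{in case (b)}.\end{cases}\tag{2}$$

Let $\mathcal Q(u)$ be the compact set of pairs $(P,G)=(\langle g,x\rangle,\|g\|^2)$ obtained from
$$x=(x_\mu,x_L),\quad g=(\mu x_\mu+v_\mu,\ Lx_L+v_L),\quad\|x\|^2=u,\quad c_\mu v_\mu^2+c_Lv_L^2\le2\Delta.\tag{3}$$
Here $g$ is the gradient at $x$ of the planar quadratic $\sum_\lambda(\lambda y_\lambda^2/2+v_\lambda y_\lambda)$. Define
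$$J_\alpha(u,P,G)=u-2\alpha P+\alpha^2(C_1G+C_2),\qquad\Phi_\alpha(u)=\max_{(P,G)\in\mathcal Q(u)}J_\alpha(u,P,G).$$

This function is explicit. For $\alpha>0$, put $A_\lambda=|1-C_1\alpha\lambda|$ and $B_\lambda=C_1\alpha\sqrt{2\Delta/c_\lambda}$. If $A_\mu>A_L$, put
$$\eta=\frac{A_\mu^2B_L^2-A_L^2B_\mu^2}{B_L^2-B_\mu^2},\qquad\nu=\frac{A_\mu^2B_L^2-A_L^2B_\mu^2}{A_\mu^2-A_L^2},\qquad r_\lambda=\frac{A_\lambda\nu}{B_\lambda\eta}.$$
Otherwise put $r_L=r_\mu=\infty$.

**Lemma 1.** *For $\alpha>0$, we have $\Phi_\alpha(u)=u+(H(u)-u)/C_1+\alpha^2C_2$, where $H$ is the concave, nondecreasing function*
$$H(u)=\begin{cases}(A_L\sqrt u+B_L)^2,&\sqrt u\le r_L,\\ \eta u+\nu,&r_L<\sqrt u<r_\mu,\\ (A_\mu\sqrt u+B_\mu)^2,&\sqrt u\ge r_\mu.\end{cases}$$

### B. Convergence Results

**Theorem 1.** *Under Assumptions 1–4, let $u_0\ge R^2$ and*
$$u_t=\Phi_{\alpha_t}\big((\sqrt{u_{t-1}}+M(t))^2\big).\tag{4}$$

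1. *We have $\mathcal E(t)\le u_t$ for all $t$. In every dimension $d\ge2$, some instance gives equality for all $t$.*

2. *Let $\alpha_t=\alpha>0$ and $M(t)\to0$. If $\alpha\ge2/(C_1L)$, then $u_t\to\infty$. Otherwise $u_t\to U$, where*
$$U=\begin{cases}U_\mu,&U_\mu\ge r_\mu^2,\\ U_L,&U_L\le r_L^2,\\ \dfrac{\nu+\beta}{1-\eta},&\text{otherwise},\end{cases}\qquad \sqrt{U_\lambda}=\frac{A_\lambda B_\lambda+\sqrt{B_\lambda^2+(1-A_\lambda^2)\beta}}{1-A_\lambda^2},\tag{5}$$
*and $\beta=\alpha^2C_1C_2$.*

3. *In case (a), with $\alpha_t=\alpha\in(0,2/(C_1L))$ and $u_0=U$, some instance with fixed quadratic losses has $\mathcal E(t)=U$ for all $t$.*

**Remark 2** (*Comparison with* [1]). In case (a), (3) implies $2P\ge\mu u+G/L-2\Delta$ and $G\le2L^2u+4L\Delta$. Hence, for $\alpha\le1/L$,
$$\Phi_\alpha(u)\le(1-\mu\alpha)u+2\alpha\Delta+\alpha^2\big[(C_1-1)(2L^2u+4L\Delta)+C_2\big].$$
So $U$ never exceeds (1). The admissible range of $\alpha$ is always larger, by the factor $4L/\mu$ when $C_1=2$. The drift may also vanish arbitrarily slowly.

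**Remark 3** (*Value of coverage*). As $\alpha\to0$, (5) gives $U\to R^2$. Thus the leading term $\Omega/\mu$ of (1) is correct when nothing is known about the schedule. With coverage $\rho$, the floor (2) tends to zero as $\rho\to1$. It does so late for ill-conditioned losses: omitting only a fraction $\mu/(L+\mu)$ of the data already gives $R^2>\Gamma/\mu$.

**Remark 4** (*Local steps*). In case (a), suppose each device runs $\tau$ local steps, each satisfying Assumption 2. The upper bound then holds with the $\tau$-fold composition of $\Phi_{\alpha_t}$ in (4). Under the conditions of part 2, $\limsup_t\mathcal E(t)\le U$ for every $\tau$.

## IV. Optimal Learning Rates and Minimax Error

A general *algorithm* chooses each $\theta(t)$, and a final output $\hat\theta$, as arbitrary randomized functions of the past gradients, schedules, weights and shares. It knows all the constants.

For $u>R^2$, let $(P^*,G^*)$ minimize $P^2/(C_1G+C_2)$ over $\mathcal Q(u)$, and set
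$$\alpha^*(u)=\frac{P^*}{C_1G^*+C_2},\qquad\Psi(u)=u-\frac{(P^*)^2}{C_1G^*+C_2}.\tag{6}$$
For $u\le R^2$, set $\alpha^*(u)=0$ and $\Psi(u)=u$.

**Theorem 2.** *Under Assumptions 1–4, let $u_0^*=u_0\ge0$, $\tilde u_t=(\sqrt{u^*_{t-1}}+M(t))^2$ and $u_t^*=\Psi(\tilde u_t)$.*

1. *FedAvg with $\alpha_t=\alpha^*(\tilde u_t)$ has $\mathcal E(t)\le u_t^*$ for all $t$ and $d$.*

2. *For every $T$ and $d>3T$, there is an instance on which every algorithm has, after $T$ iterations,*
$$\mathbb E\|\hat\theta-\theta^{T,*}\|^2\ge\Big(1-\frac{T}{d-2T}\Big)u_T^*.$$

*Hence the supremum over $d$ of the minimax error equals $u_T^*$.*

**Corollary 1.** *Let $M(t)=m/(t+1)$ with $m>0$, and let $C_2>0$ and $u_0\ge R^2$. Then*
$$u_t^*=R^2+(1+o(1))\,\frac2\mu\sqrt{\frac{2mRC_2}{t}},\qquad\alpha^*(\tilde u_t)\sim\sqrt{\frac{2mR}{C_2t}}.\tag{7}$$
*Even for $d=1$, with losses and schedule fixed in advance, the minimax error is at least $R^2$ plus $2/3-o(1)$ times the second term in (7).*

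**Remark 5** (*Independent mini-batches*). Suppose the weights equal $1/\zeta$ and the $\hat g_k(t)$ are conditionally independent. In case (b), suppose also that $C_1=1$. Theorem 2 then holds with $C_1,C_2$ replaced by $1+(C_1-1)/\zeta$ and $C_2/\zeta$. The factor in part 2 becomes $1-T/(d-(\zeta+1)T)$, for $d>(\zeta+2)T$.

**Remark 6** (*Scope*). The lower bounds treat the schedule as part of the instance. They do not apply to unbiased random sampling of devices, as studied in [3]. The exact lower bound of Theorem 2 uses losses that react to the broadcast models. For losses fixed in advance, Corollary 1 determines the floor exactly, but the next term only within a factor $3/2$.

## V. Conclusions

Under arbitrary scheduling, the worst-case error of FedAvg and the dimension-free minimax error each follow a scalar recursion. The two coincide for the learning rates (6). Server-side processing of the gradients therefore cannot lower the worst-case error, while greater data coverage lowers the floor as in (2).

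## Appendix

### A. Proof of Theorem 1

For an $L$-smooth, $\mu$-strongly convex $f$ in any dimension, let
$$D(f)=f(0)-\min f+\frac{\omega}{2L}\|\nabla f(0)\|^2 .$$
Let $\mathcal C\subset\mathbb R^4$ consist of all tuples $(\|x\|^2,\langle\nabla f(x),x\rangle,\|\nabla f(x)\|^2,D(f))$. Define
$$\mathcal C(u)=\{(P,G):(u,P,G,D)\in\mathcal C\text{ for some }D\le\Delta\},\qquad\bar\Phi_\alpha(u)=\sup_{\mathcal C(u)}J_\alpha.$$
The supremum is finite because $G\le2L^2u+4LD$ on $\mathcal C$. The quadratic in (3) has $2D=c_\mu v_\mu^2+c_Lv_L^2$, so $\mathcal Q(u)\subseteq\mathcal C(u)$. We use two further lemmas, proved below.

**Lemma 2.** *Let $u>R^2$ and $(P,G)\in\mathcal C(u)$. There are $\sigma\in[0,\mu)$, $\sigma'\ge0$ and $q_1,q_2\ge0$ with $q_1+q_2=u$ such that*
$$P=(\mu-\sigma)q_1+(L+\sigma')q_2,\qquad G\le G':=(\mu-\sigma)^2q_1+(L+\sigma')^2q_2,$$
$$c_\mu\sigma^2u\le c_\mu\sigma^2q_1+c_L\sigma'^2q_2\le2\Delta.\tag{8}$$
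*In particular, $(P,G')\in\mathcal Q(u)$ and $P\ge(\mu-\sigma)u\ge\mu\sqrt u(\sqrt u-R)>0$.*

**Lemma 3.** *The set $\mathcal C$ is a convex cone, and $\bar\Phi_\alpha$ is concave and nondecreasing. If $\mathbb E\|\theta(t)-\theta^{t,*}\|^2\le u$, then $\mathcal E(t)\le\bar\Phi_{\alpha_t}(u)$.*

*Upper bound.* Lemma 2 gives $\bar\Phi_\alpha=\Phi_\alpha$ for $u>R^2$. Monotonicity of $\bar\Phi_\alpha$ and continuity of $\Phi_\alpha$ extend this to $u=R^2$. Since $(0,0)\in\mathcal Q(R^2)$, we have $\Phi_\alpha(R^2)\ge R^2$, so $u_t\ge R^2$ for all $t$.

If $\mathcal E(t-1)\le u_{t-1}$, Minkowski's inequality gives $\mathbb E\|\theta(t)-\theta^{t,*}\|^2\le(\sqrt{u_{t-1}}+M(t))^2$. Lemma 3 completes the induction.

*Realizing a loss.* Take any point $\theta^*$ and any $f$ with $D(f)\le\Delta$, and let $v=\nabla f(0)$. Give all scheduled devices the loss $f(\cdot-\theta^*)$ and equal shares totalling $\rho$, using $\rho=1/2$ in case (a). Give the remaining devices the loss
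$$\frac L2\|\theta-\theta^*\|^2-\frac{\rho}{1-\rho}\langle v,\theta-\theta^*\rangle .$$
The global minimizer is then $\theta^*$. In case (a), the scheduled gap is $D(f)\le\Delta$. In case (b), $\sum_kp_k\Delta_k^t=\rho D(f)\le\Gamma$. We call this construction *realizing $f$ at $\theta^*$*.

*Equality.* We work in a fixed plane, with curvature $\mu$ in the other directions. Suppose $\|\theta(t)-\theta^{t-1,*}\|^2=u_{t-1}$ surely. Move the optimizer by $M(t)$ directly away from $\theta(t)$, and let $x=\theta(t)-\theta^{t,*}$. Rotate a quadratic attaining $\Phi_{\alpha_t}(\|x\|^2)$ so that its evaluation point is $x$, and realize it at $\theta^{t,*}$.

Let $g$ be its gradient at $x$, and let $S=(C_1-1)\|g\|^2+C_2$. All scheduled devices return $g\pm\sqrt S\,e$ with a common fair sign, where $e$ is a unit vector orthogonal to $x-\alpha_tg$. The next squared error is surely $\|x-\alpha_tg\|^2+\alpha_t^2S=u_t$.

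*Part 2.* If $\alpha\ge2/(C_1L)$, then $A_L\ge1$. Hence $\Phi_\alpha(u)\ge u+B_L^2/C_1$ and $u_t\to\infty$.

Otherwise $A_\mu,A_L<1$. The function $\Phi_\alpha(u)-u$ is then concave, positive at zero and eventually negative, so it has exactly one zero $U$. Solving $H(U)+\beta=U$ on each branch gives (5).

Write $\phi(r)=\sqrt{\Phi_\alpha(r^2)}$. Fix $\bar r>\sqrt U$ and let $\varrho=\phi(\bar r)/\bar r<1$. By concavity, $\phi(r)/r$ is nonincreasing, so
$$\phi(r)\le\varrho\max(r,\bar r).\tag{9}$$
Once $M(t)\le(1-\varrho)\bar r$, this gives $(\sqrt{u_t}-\bar r)_+\le\varrho(\sqrt{u_{t-1}}-\bar r)_+$. Hence $\limsup u_t\le U$. Also, $u_t$ dominates the iterates of $\Phi_\alpha$ started at $u_0$, and these converge monotonically to $U$.

*Part 3.* Let $f,x,g$ attain $\Phi_\alpha(U)=U$. Then $\bar x=x-\alpha g$ satisfies $\|\bar x\|^2+\alpha^2S=U$. So $\bar x$ lies on a chord $[x,x']$ of the circle of radius $\sqrt U$, where we take $x'=x$ if $\bar x=x$.

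Let $X\in\{x,x'\}$ be random with mean $\bar x$. Its variance is $U-\|\bar x\|^2=\alpha^2S$. Therefore $(x-X)/\alpha$ is an admissible stochastic gradient at $x$, and it moves the model to $X$.

Let $O$ be a reflection exchanging $x$ and $x'$. Use four equal groups of devices, with losses $f(y)$, $f(Oy)$, $f(-y)$ and $f(-Oy)$, where $y=\theta-\theta^*$. The global minimizer is $\theta^*$. Schedule the first group when the error is $x$. Schedule the second, with reflected noise, when the error is $x'$. Starting from $x$, the error stays in $\{x,x'\}$. ∎

#### 1) Proof of Lemma 1

We have $J_\alpha=u+(\|x-C_1\alpha g\|^2-u)/C_1+\alpha^2C_2$. Optimizing the signs in (3), the maximum of $\|x-C_1\alpha g\|^2$ is
$$\tilde H(u)=\max\Big\{\sum_\lambda(A_\lambda x_\lambda+B_\lambda s_\lambda)^2:\ x_\lambda,s_\lambda\ge0,\ \sum_\lambda x_\lambda^2=u,\ \sum_\lambda s_\lambda^2\le1\Big\}.$$
The objective is concave in the variables $x_\lambda^2,s_\lambda^2$. So $\tilde H$ is concave, and it dominates both functions $h_\lambda(u)=(A_\lambda\sqrt u+B_\lambda)^2$.

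Note that $B_L>B_\mu$. If $A_L\ge A_\mu$, then $H=h_L\ge h_\mu$. Otherwise $A_\lambda^2/\eta+B_\lambda^2/\nu=1$ for both $\lambda$. By Cauchy–Schwarz, the line $\eta u+\nu$ then dominates $h_\lambda$ and touches it at $r_\lambda^2$. Moreover, $\sqrt{h_\mu}-\sqrt{h_L}$ increases with $u$. In both cases $H$ is the least concave majorant of $h_\mu$ and $h_L$, so $H\le\tilde H$.

Conversely, any tangent $\eta'u+\nu'$ of $H$ dominates both $h_\lambda$. By homogeneity, $(A_\lambda x_\lambda+B_\lambda s_\lambda)^2\le\eta'x_\lambda^2+\nu's_\lambda^2$. Summing over $\lambda$ gives $\tilde H\le H$. ∎

#### 2) Proof of Lemma 2

Let $f$ and $x$ generate $(P,G)$. Write $g=\nabla f(x)$, $v=\nabla f(0)$, $\ell=L-\mu$ and $b=c_\mu-c_L=\ell/(\mu L)$.

*Step 1: a lower bound on $D(f)$.* The function $h(y)=f(y)-f(0)-\langle v,y\rangle-\frac\mu2\|y\|^2$ is convex and $\ell$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. By [15, Theorem 2.1.5], for all $y,z$,
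$$h(y)\le h(z)+\langle\nabla h(y),y-z\rangle-\frac1{2\ell}\|\nabla h(y)-\nabla h(z)\|^2.\tag{10}$$
Put $x_2=\nabla h(x)/\ell$ and $x_1=x-x_2$, so that $g=\mu x_1+Lx_2+v$. Adding (10) for the pairs $(x,0)$ and $(0,x)$ gives $\langle x_1,x_2\rangle\ge0$.

Let $a=\nabla h(y)$. The pair $(y,0)$, and the sum of the pairs $(y,x)$ and $(x,0)$, give respectively
$$h(y)\le\langle a,y\rangle-\frac{\|a\|^2}{2\ell},\qquad h(y)\le\ell\langle x_1,x_2\rangle+\langle a,y-x_1\rangle-\frac{\|a\|^2}{2\ell}.$$
For $s\in[0,1]$, combine these with weights $1-s$ and $s$, and maximize over $a$:
$$h(y)\le s\ell\langle x_1,x_2\rangle+\frac\ell2\|y-sx_1\|^2.$$
Adding $\langle v,y\rangle+\frac\mu2\|y\|^2$ and minimizing over $y$ yields
$$2(f(0)-\min f)\ge\frac1L\|v-s\ell x_1\|^2-\ell s^2\|x_1\|^2-2s\ell\langle x_1,x_2\rangle.$$
Set $\sigma=s\mu$ and add $\omega\|v\|^2/L$. Since $c_\mu\ge1/\mu$ and $\langle x_1,x_2\rangle\ge0$, we obtain
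$$2\Delta\ge c_L\|v\|^2-b\big(2\sigma\langle v,x_1\rangle+\sigma^2\|x_1\|^2\big)-2\sigma\ell c_\mu\langle x_1,x_2\rangle.\tag{11}$$

*Step 2: eliminating $v$.* For $\sigma\in[0,\mu)$ we have $b\sigma<\ell c_L$. Define
$$\sigma'=\frac{\sigma\ell c_\mu}{\ell c_L-b\sigma}\ge\frac{\sigma c_\mu}{c_L},\qquad\text{so that}\quad c_L\sigma'^2\ge c_\mu\sigma^2.$$
Let $X_1,X_2$ be the unique vectors with
$$x=X_1+X_2,\qquad g=(\mu-\sigma)X_1+(L+\sigma')X_2.$$
With $z=x_2-X_2$, we have $x_1=X_1-z$ and $v=-\sigma X_1+\sigma'X_2-\ell z$. Substitute these into (11). The coefficients of $2\langle X_1,z\rangle$ and $2\langle X_2,z\rangle$ are
$$\sigma\ell(c_L+b-c_\mu)=0\qquad\text{and}\qquad\sigma\ell c_\mu-\sigma'(\ell c_L-b\sigma)=0.$$
The coefficient of $\|z\|^2$ is $c_L\ell^2+2\sigma\ell c_L-b\sigma^2\ge0$. Writing $\chi(\sigma)=\langle X_1,X_2\rangle$, we conclude that
$$2\Delta\ge c_\mu\sigma^2\|X_1\|^2+c_L\sigma'^2\|X_2\|^2-2c_\mu\sigma(\sigma'+\ell)\chi(\sigma).\tag{12}$$

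*Step 3: choosing $\sigma$.* Suppose first that $\chi(0)\ge0$, which means $G\le(L+\mu)P-\mu Lu$. Together with $P^2\le uG$, this gives $\mu u\le P\le Lu$. Take $\sigma=\sigma'=0$ and choose $q_1,q_2$ with $\mu q_1+Lq_2=P$. Then $G'=(L+\mu)P-\mu Lu\ge G$.

Now suppose $\chi(0)<0$. If $\chi$ were negative on all of $[0,\mu)$, then (12) would give
$$2\Delta\ge c_\mu\sigma^2(\|X_1\|^2+\|X_2\|^2)\ge c_\mu\sigma^2u.$$
Letting $\sigma\to\mu$ would contradict $u>R^2$. By continuity, $\chi(\sigma)=0$ for some $\sigma$. Taking $q_i=\|X_i\|^2$ gives the formula for $P$ and $G=G'$, and (12) gives (8). ∎

#### 3) Proof of Lemma 3

Replacing $(f,x)$ by $(sf(\cdot/\sqrt s),\sqrt s\,x)$ multiplies a tuple by $s>0$. Forming $f_1(y_1)+f_2(y_2)$ on a product space adds two tuples. So $\mathcal C$ is a convex cone and $\bar\Phi_\alpha$ is concave. Since $\bar\Phi_\alpha$ is also nonnegative on $[0,\infty)$, it is nondecreasing.

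Translate $\theta^{t,*}$ to the origin and let $x=\theta(t)$. Then
$$\mathcal E(t)=\mathbb E\big[\|x\|^2-2\alpha_t\langle\hat g(t),x\rangle+\alpha_t^2\|\hat g(t)\|^2\big].$$
In case (a), average the tuples of $(F_k^t,x)$ with weights $w_k(t)$. In case (b), take the tuple of $(f,x)$ with $f=\sum_kw_k(t)F_k^t$. Let $(\bar u,\bar P,\bar G,\bar D)$ be the expectation of the resulting tuple. It lies in $\mathcal C$, because a convex subset of $\mathbb R^4$ contains the mean of every integrable distribution on it.

The moment assumptions give $\mathcal E(t)\le J_{\alpha_t}(\bar u,\bar P,\bar G)$, where in case (a) we use $\|\hat g\|^2\le\sum_kw_k\|\hat g_k\|^2$. Since $\bar u\le u$, it remains to show $\bar D\le\Delta$. In case (a), this is the assumption.

In case (b), let $\rho_t\ge\rho$ be the scheduled share. If $\rho_t=1$, then $D(f)=0$. Otherwise the average unscheduled loss has gradient $-\frac{\rho_t}{1-\rho_t}\nabla f(0)$ at the origin. An $L$-smooth function exceeds its minimum by at least its squared gradient norm divided by $2L$. Therefore
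$$\sum_kp_k(t)\Delta_k^t\ge\rho_t(f(0)-\min f)+\frac{\rho_t^2}{1-\rho_t}\frac{\|\nabla f(0)\|^2}{2L}\ge\rho D(f),$$
and $\bar D\le\Gamma/\rho=\Delta$. ∎

For Remark 4, apply the argument of case (a) at each local step to $\mathbb E\sum_kw_k\|\theta_k-\theta^{t,*}\|^2$, where $\theta_k$ is the local iterate. By convexity, this quantity bounds the error after averaging. Inequality (9) also holds for compositions of $\phi$.

### B. Proof of Theorem 2

*Upper bound.* Let $u>R^2$. By Lemma 2, $P^*>0$ and $(P^*,G^*)$ minimizes $P^2/(C_1G+C_2)$ over the convex set $\mathcal C(u)$. The gradient of this ratio at the minimizer is $(2\alpha^*,-C_1\alpha^{*2})$. First-order optimality therefore says that $(P^*,G^*)$ maximizes $J_{\alpha^*}$ over $\mathcal C(u)$. So $\bar\Phi_{\alpha^*}(u)=\Psi(u)$, which is also true for $u\le R^2$. Lemma 3 and Minkowski's inequality give part 1.

*Properties of $\Psi$.* For every $\alpha\ge0$ we have $\bar\Phi_\alpha(u)\ge\Psi(u)$. To see this, evaluate $J_\alpha$ at $(P^*,G^*)$, or at $(0,0)\in\mathcal Q(u)$ if $u\le R^2$. Thus $\Psi=\min_\alpha\bar\Phi_\alpha$ is concave and nondecreasing, with $0\le\Psi(u)\le u$.

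Consequently $\psi(r)=\sqrt{\Psi(r^2)}$ is nondecreasing, and $\psi(r)/r\le1$ is nonincreasing. Hence $\psi$ is 1-Lipschitz and
$$\psi(sr)\ge s\psi(r)\qquad(0\le s\le1).\tag{13}$$

*Lower bound.* We use $n$ noise sources. For Theorem 2, take $n=1$ and let all scheduled devices return the same vector. We give the algorithm extra information, and let $\mathcal G_t$ contain its random seed and all it knows after iteration $t$. The construction maintains
$$\theta^{t,*}=z_t-r_te_t.$$
Here $z_t$, $r_t$ and a subspace $\mathcal V_t$ of dimension at least $d-(n+1)t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the vector $e_t$ is uniform on the unit sphere of $\mathcal V_t$. Initially $z_0=0$, $r_0=\sqrt{u_0}$ and $\mathcal V_0=\mathbb R^d$. Iteration $t$ has three stages.

1. *Drift.* Set $\theta^{t,*}=z_{t-1}-(r_{t-1}+M(t))e_{t-1}$.

2. *Query.* Choose a unit vector $a\in\mathcal V_{t-1}$, determined by the revealed history and the query, whose span contains the projection of $\theta(t)-z_{t-1}$ on $\mathcal V_{t-1}$. Reveal $\gamma_t=\langle e_{t-1},a\rangle$. Put $\mathcal V=\mathcal V_{t-1}\cap a^\perp$ and
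$$z=z_{t-1}-(r_{t-1}+M(t))\gamma_ta,\qquad r=(r_{t-1}+M(t))\sqrt{1-\gamma_t^2}.$$
Then $\theta^{t,*}=z-re$, with $e$ conditionally uniform on the unit sphere of $\mathcal V$. Also $\theta(t)-z\perp\mathcal V$.

3. *Reply.* If $r\le R$, realize $f(y)=\frac\mu2\|y-re\|^2$ at $\theta^{t,*}$, without noise. It has $D(f)=c_\mu\mu^2r^2/2\le\Delta$, and the reply $\mu(\theta(t)-z)$ is already known. Keep $(z,r,e,\mathcal V)$ as the new state. If $r>R$, reply as follows.

Choose a minimizer $(P,G)$ in (6) for $u=r^2$, measurably in $r$. Draw a uniform orthonormal frame $a_0,\dots,a_n$ in $\mathcal V\cap e^\perp$, and set
$$x=re,\qquad g=\frac Pr\,e+\sqrt{G-\frac{P^2}{r^2}}\;a_0.$$
Embed the corresponding quadratic (3) isometrically in $\operatorname{span}(e,a_0)$, so that its gradient at $x$ is $g$. Add $\frac\mu2\|\cdot\|^2$ on the orthogonal complement, and realize the result at $\theta^{t,*}$. The scheduled gradient at $\theta(t)$ is $g+\mu(\theta(t)-z)$, whose squared norm is at least $G$.

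Let $S=(C_1-1)G+C_2$ and $y_k=g\pm\sqrt S\,a_k$ for $k=1,\dots,n$, with independent fair signs. The replies $y_k+\mu(\theta(t)-z)$ satisfy Assumption 2, and they reveal only $y_1,\dots,y_n$.

Let $\bar y$ be the mean of the $y_k$, and let $Q=G+S/n$. Then $\langle x,y_k\rangle=P$ and $\langle\bar y,y_k\rangle=Q$ for every $k$. So $x'=x-(P/Q)\bar y$ lies in $\mathcal V_t:=\mathcal V\cap\{y_1,\dots,y_n\}^\perp$, and
$$\|x'\|^2=r^2-P^2/Q=\Psi(r^2).$$
The joint law of $(x,y_1,\dots,y_n)$ is invariant under orthogonal maps of $\mathcal V$. Given the replies, $x'$ is therefore uniform on a sphere in $\mathcal V_t$. Set $z_t=z-(P/Q)\bar y$ and $r_te_t=x'$, drawing $e_t$ afresh if $x'=0$. This restores the invariant.

In both cases $r_t=\psi\big((r_{t-1}+M(t))\sqrt{1-\gamma_t^2}\big)$. Induction with (13) gives
$$r_T^2\ge u_T^*\prod_{t\le T}(1-\gamma_t^2)\ge u_T^*\Big(1-\sum_{t\le T}\gamma_t^2\Big).$$
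Moreover, $\mathbb E[\gamma_t^2|\mathcal G_{t-1}]=1/\dim\mathcal V_{t-1}\le1/(d-(n+1)T)$. Part 2 now follows from
$$\mathbb E[\|\hat\theta-\theta^{T,*}\|^2|\mathcal G_T]=\|\hat\theta-z_T\|^2+r_T^2.\qquad∎$$

For Remark 5, independence divides the variance bound for $\hat g(t)$ by $\zeta$, which gives Lemma 3 with the new constants. In the lower bound, take $n=\zeta$, choose $(P,G)$ for the new constants, and keep $S$ unchanged. Then $Q=G+S/\zeta$ is the new denominator in (6).

### C. Proof of Corollary 1

*Expansion of $\psi$.* Let $r=R+y$ with $y\downarrow0$. Since $(\mu ry,\mu^2y^2)\in\mathcal Q(r^2)$, the ratio minimized in (6) is at most $\mu^2r^2y^2/C_2$. As $G^*$ is bounded, $P^*\to0$.

In Lemma 2 this forces $q_2\to0$ and $\sigma\to\mu$. Then (8) gives $\sigma'^2q_2\to0$, so $G^*\to0$. Together with $P^*\ge\mu ry$, this yields $P^*\sim\mu Ry$ and
$$\psi(R+y)=R+y-(k+o(1))y^2,\qquad k=\frac{\mu^2R}{2C_2}.$$

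*The recursion.* For $c>0$, let $b_t=R+c/\sqrt t$. The expansion gives
$$\psi(b_{t-1}+M(t))-b_t=\frac{m-kc^2+o(1)}{t}.$$
Suppose $kc^2>m$. Since $\psi$ is nondecreasing and 1-Lipschitz, there is $\varepsilon>0$ such that, for large $t$,
$$\sqrt{u_t^*}-b_t\le\big(\sqrt{u_{t-1}^*}-b_{t-1}\big)_+-\varepsilon/t.$$
The harmonic series diverges, so eventually $\sqrt{u_t^*}\le b_t$. The symmetric argument gives the reverse inequality when $kc^2<m$. Thus $\sqrt{u_t^*}-R\sim\sqrt{m/(kt)}$. With $\alpha^*\sim\mu Ry/C_2$, this proves (7).

*Losses fixed in advance.* Fix a large $T$, and let $y=\sqrt{M(T)/k}$ and $z_t=(y-(T-t)M(T))_+$, so that $z_0=0$. For a sign $\xi$, realize the scheduled loss $\frac\mu2(\theta-\xi z_t)^2$ with $\theta^{t,*}=\xi(R+z_t)$. In each iteration, add fresh $\mathcal N(0,C_2)$ noise, common to the scheduled devices. Assumptions 1–4 hold for both signs, with the losses frozen after time $T$.

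Whatever the queries, the replies are equivalent to observing $\xi z_t$ in independent noise of variance $C_2/\mu^2$. A sufficient statistic is $Y\sim\mathcal N(\xi s,1)$, where
$$s^2=\frac{\mu^2}{C_2}\sum_{t\le T}z_t^2\sim\frac{\mu^2y^3}{3C_2M(T)}=\frac{2y}{3R}.$$
For a uniform sign, $\mathbb E[\xi|Y]=\tanh(sY)$. Since $\mathbb E\tanh^2(sY)\le s^2(1+s^2)$, the Bayes risk is at least
$$(R+y)^2\big(1-s^2(1+s^2)\big)=R^2+\tfrac43Ry+o(y).$$
The second term in (7) is $(2+o(1))Ry$, which proves the claim. ∎
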